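\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Uniform concentration over low-rank models]{Uniform Concentration of the Regularized Laplacian Matrix over All Low-Rank Erd\H{o}s--R\'enyi Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A single array of independent uniform variables generates all inhomogeneous Erd\H{o}s--R\'enyi graphs on $n$ vertices. We ask how large the regularization $\tau$ must be for their Laplacian matrices to concentrate simultaneously. For the models of rank at most $k$ with edge probabilities at most $d/n$, we determine the largest spectral deviation up to constant factors, for all $k$, $d\ge1$ and $\tau>0$. When $\tau\le d$ it is $\min\{1,\sqrt{kd}/\tau\}$. For block models with $3\le k\le\sqrt n$ blocks, $k$ is replaced by $\log k$. In particular, uniform concentration requires $\tau\gg\sqrt d$, although $\tau\gg\log n$ suffices for any fixed block model. The main tool is a chaining argument with random brackets, which loses no logarithmic factor in the rank.
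\end{abstract}

\maketitle

\section{Introduction}

In the inhomogeneous version of the Erd\H{o}s--R\'enyi graph \cite{ER}, the vertices $i$ and $j$ are joined with probability $p_{ij}$, independently over pairs. We call a symmetric matrix $P=(p_{ij})\in[0,1]^{n\times n}$ a \emph{model}. All models can be realized on one probability space. Let $(U_{ij})_{i<j}$ be independent and uniform on $[0,1]$, put $U_{ji}=U_{ij}$, and define the adjacency matrix $A=A(P)$ by
\begin{equation}\label{coupling}
A_{ij}=\one\{U_{ij}<p_{ij}\}\quad(i\ne j),\qquad A_{ii}=0 .
\end{equation}
Let $\bar A=\bar A(P)$ be $P$ with its diagonal set to zero, so that $\bar A=\E A$ for each fixed $P$.

The normalized Laplacian of a symmetric nonnegative matrix $K$ with row sums $s_i>0$ is $\cL(K)=\Id-(K_{ij}/\sqrt{s_is_j})$. Small degrees make it unstable, and Amini et al.\ \cite{ACBL} proposed to replace $K$ by $K_\tau=K+\frac{\tau}{n}\bar1\bar1^\top$, where $\bar 1$ is the all-ones vector. The quantity we study is
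\[
\Phi_\tau(P)=\|\cL(A_\tau)-\cL(\bar A_\tau)\| .
\]

For a fixed model, much is known about the concentration of both the adjacency matrix \cite{FO,BBK} and the Laplacian \cite{Ol,JY,LLV}. Building on Oliveira \cite{Ol}, Joseph and Yu \cite{JY} showed that a fixed block model has deviation $O(\sqrt{\log n/\tau})$ once $\tau\ge32\log n$. Le, Levina and Vershynin \cite{LLV} obtained the dimension-free rate $\tau^{-1/2}(1+d/\tau)^{5/2}$, where $d=\max np_{ij}$. The exponent was later lowered as follows.

\begin{theorem}[Chen, Hu and Li \cite{CHL}]
Fix a model $P$ with $d=\max np_{ij}$, and fix $\tau>0$ and $r\ge1$. With probability at least $1-e^{-r}$,
\begin{equation}\label{chl}
\Phi_\tau(P)\le\frac{C_0r^2}{\sqrt\tau}\Big(1+\frac d\tau\Big)^{1/2},
\end{equation}
where $C_0$ is an absolute constant.
\end{theorem}

The coupling \eqref{coupling} also allows one to ask for many graphs to concentrate at once. Lugosi, Mendelson and Zhivotovskiy \cite{LMZ} proved such bounds for the adjacency matrix, and Chen, Hu and Li \cite{CHL} for the Laplacian. Both papers take the supremum over the one-parameter family $p_{ij}\equiv p$. Franguridi and Moon \cite{FM} bound operator norms uniformly over general parameter sets. Their bound is expressed through sub-Gaussian norms, which do not capture sparse Bernoulli entries, and it does not involve normalization by degrees.

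Since \cite{CHL} treats inhomogeneity and uniformity separately, it suggests the following question: \emph{how large is $\sup_P\Phi_\tau(P)$ over a whole class of inhomogeneous models, such as all models of rank $k$ or all block models with $k$ blocks?} Equivalently, what remains of concentration when the latent positions or community labels may depend on the edge noise $U$? The first class has about $kn$ parameters, and the second involves $k^n$ labelings, so tail bounds such as \eqref{chl} are far too weak for a union bound. We know of no earlier work on this question.

In Section 2 we state the answer, Theorem \ref{main}, which is sharp up to constant factors. It also gives a meaning to the factor $(1+d/\tau)^{1/2}$ in \eqref{chl}. By \cite{JY}, this factor is pessimistic for a fixed block model when $\log n\ll\tau\ll d/\log n$. For the supremum over models of bounded rank and $\sqrt d\le\tau\le d$, it is exactly right.

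In Section 3 we prove the upper bound for an arbitrary family of models in terms of one complexity parameter. The main step is a uniform inequality for the degrees. In Section 4 we construct models that attain the bound. They contain a set of about $n\tau/d$ vertices with degrees of order $\tau$. The parameters of the remaining vertices are chosen so as to shift these degrees by $\sqrt{kd}$ on average, whereas a fixed model has fluctuations of order $\sqrt\tau$.

We use the following notation. A number $r\ge1$ is fixed throughout, and $C,c,c_0,c_1$ are positive constants depending only on $r$; the values of $C$ and $c$ may change between occurrences. We may assume that $n$ is large, since the probability bounds are otherwise vacuous. The spectral, Hilbert--Schmidt and Euclidean norms are $\|\cdot\|$, $\|\cdot\|_{HS}$ and $\|\cdot\|_2$. We write $a\wedge b=\min\{a,b\}$, and $\Pi_J$ is the coordinate projection onto $J\subset[n]$. The row sums of $A$ and $\bar A$ are $d_i$ and $\bar d_i$, and
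\[
D=\diag(d_i),\quad D_\tau=D+\tau\Id,\quad N=\Id-\cL(A_\tau),\quad\bar N=\Id-\cL(\bar A_\tau).
\]
For a family $\cP$ of models, $\cP(d)$ consists of its members with all entries at most $d/n$. Every such member satisfies $A(P)\le G$ entrywise, where $G=A(\frac dn\bar1\bar1^\top)$. The maximum degree of $G$ is denoted by $\Delta_d$.

\section{Main result}

Let $\mathcal R_k$ be the family of models of rank at most $k$. Let $\mathcal B_k$ be the family of block models with at most $k$ blocks, that is, of models in which $p_{ij}$ depends only on $(z_i,z_j)$ for some labeling $z\in[k]^n$. Put
\[
\Psi(\kappa,d,\tau)=\min\Big\{1,\ \frac{\sqrt{(\kappa\wedge d)\,d}+\sqrt{\tau\wedge\Delta_d}}{\tau}\Big\}.
\]

\begin{theorem}\label{main}
With probability at least $1-Cn^{-r}$, the following hold simultaneously for all $d\in[1,n]$ and all $\tau>0$. For every $1\le k\le n$,
\[
c\,\Psi(k,d,\tau)\le\sup_{P\in\mathcal R_k(d)}\Phi_\tau(P)\le C\,\Psi(k,d,\tau).
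\]
For every $3\le k\le\sqrt n$,
\[
c\,\Psi(\log k,d,\tau)\le\sup_{P\in\mathcal B_k(d)}\Phi_\tau(P)\le C\,\Psi(\log k,d,\tau).
\]
\end{theorem}

\begin{remark}
We have $\Psi(k,d,\tau)\le\sqrt{2/\tau}\,(1+kd/\tau)^{1/2}$. Hence, for bounded $k$, the rate \eqref{chl} holds for all models of rank $k$ and all $\tau$ on a single event. For $k\le d$, the Laplacians of all models in $\mathcal R_k(d)$ concentrate together if and only if $\tau\gg\sqrt{kd}$. For example, take $d=n$. Each three-block model concentrates as soon as $\tau\gg\log n$, but all of them do so together only when $\tau\gg\sqrt n$.
\end{remark}

\begin{remark}
The upper bound also covers two blocks, but our lower bound construction needs three. We do not determine the rate for $\mathcal B_2$.
\end{remark}

The proof is completed at the end of Section 4. We first record an application to community detection. For a fixed partition, such bounds appear in \cite{LLV,CHL}. Here the partition, the edge probabilities and the regularization may all be chosen after seeing $U$.

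\begin{corollary}
Let $n$ be even. With probability at least $1-Cn^{-r}$, the following holds for all $z\in\{\pm1\}^n$ with $\sum z_i=0$, all $1\le a\le n$, all $0\le b<a$ and all $\tau\in[a/4,4a]$. Let $p_{ij}=a/n$ if $z_i=z_j$ and $p_{ij}=b/n$ otherwise. Then a unit eigenvector $v_2$ for the second smallest eigenvalue of $\cL(A_\tau)$ satisfies
\[
\min_{\beta=\pm1}\Big\|v_2-\beta\frac{z}{\sqrt n}\Big\|_2\le\frac{C\sqrt a}{a-b}.
\]
\end{corollary}

\begin{proof}
The matrix $\bar A_\tau+\frac an\Id$ has eigenvalue $\frac{a+b}2+\tau$ on $\bar1$, eigenvalue $\frac{a-b}2$ on $z$, and eigenvalue $0$ on their orthogonal complement. The row sums of $\bar A_\tau$ are equal and at most $5a$. So $z$ belongs to the second smallest eigenvalue of $\cL(\bar A_\tau)$, whose distance to the other eigenvalues is at least $g=(a-b)/(20a)$. The Davis--Kahan theorem in the form of \cite{YWS} bounds the left side by $2^{3/2}\Phi_\tau(P)/g$. Since $P\in\mathcal R_2(a)$, Theorem \ref{main} gives $\Phi_\tau(P)\le C/\sqrt a$.
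\end{proof}

\section{Uniform upper bounds}

\subsection{Random brackets and a maximal inequality}

We need to bound weighted sums of the variables $A_{ij}-p_{ij}$ uniformly over models whose average entry may be much smaller than $d/n$. Local bounds based on VC dimension carry a logarithm of the ratio of these two quantities; see \cite{MN}. We avoid it by working with a randomized form of bracketing, in which each entry needs to be enclosed only with constant probability.

Let $w,w'\in\mathbb R^n$ be probability vectors with supports $I$ and $J$. Then $\|Q\|_{w,w'}=\sum w_iw'_j|q_{ij}|$ is a norm on $\mathbb R^{I\times J}$. When using it, we identify a model with its restriction to $I\times J$.

\begin{definition}\label{def}
A family $\cP$ of models has \emph{complexity} $\kappa\ge1$ if the following holds. For all $d\in[1,n]$, all $w,w'$ as above, all $v\ge|I|d/n^2$ and all $\eta\in(0,1]$, there is a probability measure $\pi$ on $\mathbb R^{I\times J}$ such that every $P\in\cP(d)$ with $\|P\|_{w,w'}\le v$ admits a random matrix $Q$ with these properties:
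\begin{enumerate}
\item[(i)] the law of $Q$ is at most $(2/\eta)^{\kappa n}\pi$;
\item[(ii)] $\|Q-P\|_{w,w'}\le\eta v$ almost surely;
\item[(iii)] for each $(i,j)\in I\times J$, each of the events $\{q_{ij}\ge p_{ij}\}$ and $\{q_{ij}\le p_{ij}\}$ has probability at least $1/4$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{complexity}
A single model has complexity $1$. For $k\le\sqrt n$, the family $\mathcal B_k$ has complexity $1+\log_2k$. The family $\mathcal R_k$ has complexity $5k$.
\end{lemma}

\begin{proof}
For a single model take $Q=P$. Below, balls in subspaces of $\mathbb R^{I\times J}$ refer to the norm $\|\cdot\|_{w,w'}$.

The family $\mathcal B_k$ lies in a union of $k^n$ linear spaces of dimension at most $k^2\le n$. Let $\pi$ be the average of the uniform measures on their centered balls of radius $2v$. In a space containing $P$, let $Q$ be uniform on the ball of radius $\eta v$ around $P$. Its law is at most $k^n(2/\eta)^n\pi$. Property (iii) holds because $Q-P$ and $P-Q$ have the same law.

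For $\mathcal R_k$, put $m=|I|$, $k'=k\wedge m$, $W=\diag(\sqrt{w_i})_{i\in I}$ and $\zeta=\eta m/(2n)$. For $Z\in\mathbb R^{m\times k'}$ consider the linear space
\[
V(Z)=\{W^{-1}ZY:\ Y\in\mathbb R^{k'\times J}\},\qquad\dim V(Z)\le kn .
\]
To sample from $\pi$, first choose $Z$ uniformly in $\{\|Z\|\le2\}$, and then choose a uniform point in the centered ball of radius $2v$ of $V(Z)$.

Given $P$, write $WP=XY$, where $X\in\mathbb R^{m\times k'}$ has orthonormal columns. The columns of $Y$ satisfy $\|y_j\|_2^2=\sum_iw_ip_{ij}^2\le(d/n)^2$. Let $\Xi$ be uniform in $\{\|\Xi\|\le1\}\subset\mathbb R^{m\times k'}$, and put $Z=X+\zeta\Xi$ and $\tilde P=W^{-1}ZY$. By the Cauchy--Schwarz inequality,
\[
\|\tilde P-P\|_{w,w'}=\zeta\sum_jw'_j\sum_i\sqrt{w_i}\,|(\Xi y_j)_i|\le\frac{\zeta d}n\le\frac{\eta v}2 .
\]
Given $\Xi$, let $Q$ be uniform on the ball of radius $\eta v/2$ around $\tilde P$ in $V(Z)$. Then (ii) holds, and so $\|Q\|_{w,w'}\le2v$. The increment $\tilde P-P$ has a symmetric distribution, and so does $Q-\tilde P$ conditionally on $\Xi$. This gives (iii). Comparing volumes at the two stages shows that the law of $Q$ is at most $\pi$ times
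\[
(2/\zeta)^{km}(4/\eta)^{kn}\le(n/m)^{km}(4/\eta)^{2kn}\le(2/\eta)^{5kn},
\]
where we used $(n/m)^m\le2^n$.
\end{proof}

The next proof combines chaining with truncation, as in Ossiander \cite{Os}, with the PAC-Bayesian change of measure, which was used in chaining by Audibert and Bousquet \cite{AB}.

\begin{lemma}[Maximal inequality]\label{maximal}
Let $\cP$ have complexity $\kappa$, let $d,w,w',v$ be as in Definition \ref{def}, and let $H\ge2\kappa n$. Let $a_{ij}$ be real numbers with $a_{ij}^2\le\min\{w_iw'_j,\,v/H\}$. With probability at least $1-12e^{-H}$, every $P\in\cP(d)$ with $\|P\|_{w,w'}\le v$ satisfies
\[
\Big|\sum_{i\ne j}a_{ij}(A_{ij}-p_{ij})\Big|\le C\sqrt{vH}.
\]
\end{lemma}

\begin{proof}
We bound the sum over $i<j$ with failure probability $6e^{-H}$; the sum over $i>j$ is treated identically. For $\ell\ge0$, let $\pi_\ell$ be the measure of Definition \ref{def} for $\eta=4^{-\ell}$. The factor in (i) is then at most $e^{(\ell+1)H}$. Let $\pi_{-1}$ be the point mass at $0$. Truncating all entries to $[0,1]$ preserves (i)--(iii), so we assume that all matrices have entries in $[0,1]$.

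Put $\chi_{ij}(Q)=\one\{U_{ij}<q_{ij}\}$, $\xi_{ij}(Q)=\chi_{ij}(Q)-q_{ij}$ and $\lambda_\ell=2^\ell\sqrt{H/v}$. Let $E_\ell$ be the set of pairs $i<j$ with $0<\lambda_\ell|a_{ij}|\le1$, and let $F_\ell=E_\ell\setminus E_{\ell+1}$. The sets $F_\ell$, $\ell\ge0$, partition the pairs with $a_{ij}\neq0$. Define
\begin{align*}
X_\ell(Q,Q')&=\sum_{E_\ell}a_{ij}\big(\xi_{ij}(Q)-\xi_{ij}(Q')\big),\\
Y_\ell(Q,Q')&=\sum_{F_\ell}|a_{ij}|\,|\chi_{ij}(Q)-\chi_{ij}(Q')| .
\end{align*}

\textbf{The good event.} Let $\Omega_\ell$ be the set of $(Q,Q')$ with $\|Q-Q'\|_{w,w'}\le5\cdot4^{-\ell}v$. For such a pair, $\lambda_\ell^2\sum a_{ij}^2|q_{ij}-q'_{ij}|\le5H$. The variables $|\chi_{ij}(Q)-\chi_{ij}(Q')|$ are independent Bernoulli variables with means $|q_{ij}-q'_{ij}|$. Since $e^t\le1+t+t^2$ on $[-1,1]$ and $e^t-1\le4t^2$ on $[1/2,1]$, we get
\[
\E e^{\lambda_\ell|X_\ell(Q,Q')|}\le2e^{5H},\qquad\E e^{\lambda_\ell Y_\ell(Q,Q')}\le e^{20H}.
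\]
Hence
\[
Z_\ell=\int_{\Omega_\ell}e^{\lambda_\ell|X_\ell|}\,d(\pi_\ell\otimes\pi_{\ell-1})+\int_{\Omega_\ell}e^{\lambda_\ell Y_\ell}\,d(\pi_\ell\otimes\pi_\ell)
\]
has mean at most $3e^{20H}$. By Markov's inequality, with probability at least $1-6e^{-H}$ we have $Z_\ell\le e^{(21+\ell)H}$ for all $\ell\ge0$. Fix $U$ in this event, which does not depend on $P$.

\textbf{Chaining.} Given $P$, let $Q_\ell,Q'_\ell$ $(\ell\ge0)$ be independent random matrices satisfying (i)--(iii) with $\eta=4^{-\ell}$, and let $Q_{-1}=0$. Write $\E'$ for expectation over these matrices. By (ii), the pairs $(Q_\ell,Q_{\ell-1})$ and $(Q_\ell,Q'_\ell)$ lie in $\Omega_\ell$. By Jensen's inequality and (i), both $\E'|X_\ell(Q_\ell,Q_{\ell-1})|$ and $\E'Y_\ell(Q_\ell,Q'_\ell)$ are at most
\begin{equation}\label{link}
\lambda_\ell^{-1}\log\big(e^{2(\ell+1)H}Z_\ell\big)\le(3\ell+23)2^{-\ell}\sqrt{vH}.
\end{equation}
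Telescoping gives
\begin{equation}\label{telescope}
\sum_{i<j}a_{ij}\xi_{ij}(P)=\sum_{\ell\ge0}X_\ell(Q_\ell,Q_{\ell-1})+\sum_{\ell\ge0}\sum_{F_\ell}a_{ij}\big(\xi_{ij}(P)-\xi_{ij}(Q_\ell)\big).
\end{equation}
Conditionally on $Q_\ell$, property (iii) shows that $p_{ij}$ lies between $(Q_\ell)_{ij}$ and $(Q'_\ell)_{ij}$ with probability at least $1/4$. Therefore
\[
\E'|\chi_{ij}(P)-\chi_{ij}(Q_\ell)|\le4\,\E'|\chi_{ij}(Q'_\ell)-\chi_{ij}(Q_\ell)| .
\]
On $F_\ell$ we have $|a_{ij}|\le2\lambda_\ell a_{ij}^2$, so (ii) yields
\[
\sum_{F_\ell}|a_{ij}|\,|p_{ij}-(Q_\ell)_{ij}|\le2\lambda_\ell4^{-\ell}v=2^{1-\ell}\sqrt{vH}.
\]
Now take absolute values in \eqref{telescope}, apply $\E'$, and sum these bounds and \eqref{link} over $\ell$.
\end{proof}

In the next two subsections, $\cP$ has complexity $\kappa$ and $d\in[1,n]$ is fixed. We use the grid
\[
\Gamma=\Big\{x\in\tfrac1{2\sqrt n}\mathbb Z^n:\ \|x\|_2\le1\Big\}.
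\]
For $x\in\Gamma$ the integer vector $2\sqrt n\,x$ has $\ell_1$-norm at most $2n$, so $|\Gamma|\le2^n\binom{3n}n\le e^{3n}$.

\subsection{Uniform concentration of degrees}

Define the truncated relative errors
\[
\delta_i=\min\Big\{1,\ \frac{|d_i-\bar d_i|}{\bar d_i+\tau}\Big\}.
\]

\begin{lemma}\label{degrees}
With probability at least $1-Cn^{-r-1}$, for all $P\in\cP(d)$, all $\tau\in[1,d]$ and all $I\subset[n]$ with $|I|\le2n\tau/d$,
\[
\sum_{i\in I}\delta_i^2\le\frac{C\kappa n}\tau .
\]
\end{lemma}

\begin{proof}
Let $H=4\kappa n$. Consider a power of two $u\in[1,4d]$ and a nonzero $x\in\Gamma$ that has at most $2nu/d$ nonzero coordinates and satisfies $\max|x_i|\le\sqrt{u/H}$. Apply Lemma \ref{maximal} with
\[
a_{ij}=x_i/\sqrt n,\qquad w_i=x_i^2/\|x\|_2^2,\qquad w'_j=1/n,\qquad v=2u/n .
\]
If $\bar d_i\le u$ on the support of $x$, then $\|P\|_{w,w'}\le(u+1)/n\le v$. So, with probability at least $1-Cne^{-n}$, all such $u$, $x$ and $P$ satisfy
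\begin{equation}\label{dual}
\sum_ix_i(d_i-\bar d_i)\le C\sqrt{uH}.
\end{equation}

Now fix $P,\tau,I$. Partition $I$ into the sets $I_u=\{i\in I:u/2<\bar d_i+\tau\le u\}$, where $u$ runs over the powers of two in $[\tau,4d]$. For a given $u$, put $g_i=\min\{1,|d_i-\bar d_i|/u\}$ on $I_u$ and $g_i=0$ elsewhere. We claim that $\|g\|_2^2\le CH/u$.

We may assume that $\|g\|_2^2>H/u$. Round $g_i/\|g\|_2$ down to a multiple of $1/(2\sqrt n)$, and give it the sign of $d_i-\bar d_i$. The resulting vector $x$ is admissible in \eqref{dual}, and
\[
\sum_ix_i(d_i-\bar d_i)\ge u\sum_i|x_i|g_i\ge u\Big(\|g\|_2-\frac{\sum_ig_i}{2\sqrt n}\Big)\ge\frac{u\|g\|_2}2 .
\]
This proves the claim. Since $\delta_i\le2g_i$ on $I_u$, summing over $u$ finishes the proof.
\end{proof}

\subsection{Uniform concentration of the adjacency matrix}

Write $e_G(I,J)=\sum_{i\in I,j\in J}G_{ij}$. We use a standard discrepancy estimate in the following form.

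\begin{lemma}\label{discrepancy}
With probability at least $1-n^{-r-1}$, for all nonempty $T\subset[n]$, all $I,J\subset T$ and all $\lambda\ge1$,
\begin{equation}\label{disc}
e_G(I,J)\le\frac C\lambda\Big(e^\lambda|I||J|\frac dn+|T|\log\frac{en}{|T|}\Big).
\end{equation}
In particular, $\tr D\le Cnd$ for every model with entries at most $d/n$.
\end{lemma}

\begin{proof}
The count $e_G(I,J)$ is at most twice a binomial variable whose mean is at most $\mu=|I||J|d/n$. By the Chernoff bound, this variable exceeds $\inf_{\lambda\ge1}(\mu e^\lambda+h)/\lambda$ with probability at most $e^{-h}$. Take $h=(r+5)t\log(en/t)$, where $t=|T|$. There are at most $4^t\binom nt\le(en/t)^{3t}$ triples $(T,I,J)$ with $|T|=t$. Since $(en/t)^t\ge n$, a union bound gives \eqref{disc}. For the last assertion take $I=J=T=[n]$ and $\lambda=1$.
\end{proof}

The next proof uses the division into light and heavy pairs of Kahn and Szemer\'edi \cite{FKS}; see also \cite{FO}. The random rounding, and the use of degrees for pairs of very different magnitudes, follow Bilu and Linial \cite{BL}.

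\begin{lemma}\label{adjacency}
Let $\kappa'=\kappa\wedge d$. With probability at least $1-Cn^{-r-1}$, for all $P\in\cP(d)$, $R\ge\sqrt d$ and $x\in\mathbb R^n$,
\[
|x^\top(A-\bar A)x|\le C\big(\sqrt{\kappa'd}+R\big)\|x\|_2^2+\frac2R\,x^\top Dx .
\]
\end{lemma}

\begin{proof}
First let $x\in\Gamma\setminus\{0\}$. Put $\rho=\frac12\sqrt{d/\kappa'}$. Call a pair $i\ne j$ \emph{light} if $|x_ix_j|\le\rho/n$, and \emph{heavy} otherwise.

\textbf{Light pairs.} Let $a_{ij}=x_ix_j$ on light pairs and $a_{ij}=0$ otherwise. Take $w_i=w'_i=x_i^2/\|x\|_2^2$, $v=d/n$ and $H=4\kappa'n$. If $\kappa\le d$, then Lemma \ref{maximal} and a union bound over $\Gamma$ show that, with probability at least $1-12e^{-n}$,
\begin{equation}\label{light}
\Big|\sum a_{ij}(A_{ij}-p_{ij})\Big|\le C\sqrt{\kappa'd}\qquad\text{for all }x\in\Gamma,\ P\in\cP(d).
\end{equation}
If $\kappa>d$, we bound the left side by $\sum|a_{ij}|(G_{ij}-d/n)+2d$. Then \eqref{light} follows in the same way from Lemma \ref{maximal}, applied to the single model $\frac dn\bar1\bar1^\top$.

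\textbf{Heavy pairs.} From now on assume \eqref{disc}. The contribution of $\bar A$ is at most $\frac dn\cdot\frac n\rho\sum x_i^2x_j^2\le d/\rho$. In $x^\top Ax$, the pairs for which one of $|x_i|,|x_j|$ exceeds $R$ times the other contribute at most $\frac2Rx^\top Dx$ in absolute value. By symmetry, it remains to bound the sum $\Sigma$ of $G_{ij}|x_ix_j|$ over the heavy pairs with $|x_j|\le|x_i|\le R|x_j|$.

For $a\in\mathbb Z$ let
\[
S_a=\{i:2^a\le\sqrt n|x_i|<2^{a+1}\},\qquad T_a=\bigcup_{b\ge a}S_b,\qquad\gamma_a=\frac{4^a|T_a|}n .
\]
Then $\gamma_a\le1$ and $\sum_a\gamma_a\le4/3$. A pair counted in $\Sigma$ lies in some nonempty $S_b\times S_a$ with
\[
1\le2^{b-a}<2R,\qquad\theta:=2^{a+b+2}/\rho>1 .
\]
Apply \eqref{disc} with $T=T_a$ and $\lambda=1+\frac12\log(\theta/\gamma_a)$. Since $4^a=\theta\rho2^{a-b}/4$, we have $\log(en/|T_a|)\le2\lambda+\log_+(\rho2^{a-b})$. Therefore $S_b\times S_a$ contributes at most
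\[
\frac{2^{a+b+2}}n\,e_G(S_b,S_a)\le\frac{Cd}\rho\,\frac{\gamma_b}{\sqrt\theta}+C\gamma_a2^{b-a}\big(1+\log_+(\rho2^{a-b})\big).
\]
For fixed $b$, the sum of $\theta^{-1/2}$ over the admissible $a$ is at most $C$. For fixed $a$, the sum of the last term over the admissible $b$ is at most $C\gamma_a(R+\rho)$. Thus $\Sigma\le C(d/\rho+R+\rho)\le C(\sqrt{\kappa'd}+R)$. Together with \eqref{light}, this gives
\begin{equation}\label{grid}
|x^\top(A-\bar A)x|\le C\big(\sqrt{\kappa'd}+R\big)+\frac2Rx^\top Dx\qquad(x\in\Gamma).
\end{equation}

\textbf{Rounding.} By homogeneity it suffices to treat $\|x\|_2=1/2$. Round the coordinates of $x$ independently to neighboring multiples of $1/(2\sqrt n)$, preserving their means. The resulting vector $\tilde x$ lies in $\Gamma$. Since $A-\bar A$ has zero diagonal, the mean of $\tilde x^\top(A-\bar A)\tilde x$ is $x^\top(A-\bar A)x$. The mean of $\tilde x^\top D\tilde x$ is at most $x^\top Dx+\tr D/n\le x^\top Dx+Cd$. Now average \eqref{grid} and use $d/R\le\sqrt d$.
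\end{proof}

\subsection{Uniform concentration of the Laplacian matrix}

We can now prove the general upper bound.

\begin{theorem}\label{upper}
Let $\cP$ have complexity $\kappa$. With probability at least $1-Cn^{-r}$, for all $d\in[1,n]$, $P\in\cP(d)$ and $\tau>0$,
\[
\Phi_\tau(P)\le C\eps,\qquad\text{where}\quad\eps=\frac{\sqrt{(\kappa\wedge d)\,d}+\sqrt{\tau\wedge\max_id_i}}\tau .
\]
\end{theorem}

\begin{remark}
For a single model of any rank with $d\ge1$, this gives the rate \eqref{chl} for all $\tau$ at once. The failure probability is $O(n^{-r})$ in place of $e^{-r}$, though we do not track the dependence of $C$ on $r$.
\end{remark}

\begin{proof}
It suffices to treat the values $d=n2^{-j}\ge1$, of which there are at most $n$. Fix one of them, and assume the conclusions of Lemmas \ref{degrees}, \ref{discrepancy} and \ref{adjacency}. The rest of the argument is deterministic.

We use the following form of the Schur test. Let $K$ be symmetric and nonnegative with row sums $s_i>0$, and let $\hat K=\Id-\cL(K)$. The Cauchy--Schwarz inequality gives $(\hat Ky)_i^2\le\sum_jK_{ij}y_j^2/s_j$. Hence, for $g\in\mathbb R^n$ and $J\subset[n]$,
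\begin{equation}\label{schur}
\|\diag(g)\hat K\Pi_J\|^2\le\max_{j\in J}\frac1{s_j}\sum_ig_i^2K_{ij}.
\end{equation}
In particular $\Phi_\tau(P)\le2$, so we may assume that $\eps\le c_0$ for a small constant $c_0<1$.

\textbf{Splitting the deviation.} Let $f_i=\sqrt{(\bar d_i+\tau)/(d_i+\tau)}$ and $F=\diag(f_i)$. As in \cite{LLV,CHL}, write $N-\bar N=B_1+B_2$ with
\[
B_1=D_\tau^{-1/2}(A-\bar A)D_\tau^{-1/2},\qquad B_2=F\bar NF-\bar N .
\]
Put $t=\tau\wedge\max_id_i$. If $x=D_\tau^{-1/2}y$ and $\|y\|_2=1$, then $\|x\|_2^2\le1/\tau$ and $x^\top Dx\le t/\tau$. Lemma \ref{adjacency} with $R=\sqrt d+\sqrt t$ gives $\|B_1\|\le C\eps$.

\textbf{The case $\tau\ge d$.} Here
\[
\sum_i(f_i-1)^2\le\frac1{4\tau}\sum_i\frac{(d_i-\bar d_i)^2}{d_i+\tau}=\frac{\|B_1D_\tau^{1/2}\bar1\|_2^2}{4\tau}\le Cn\eps^2,
\]
because $\tr D_\tau\le Cn\tau$. The entries of $\bar N$ are at most $2/n$. The expansion
\[
B_2=(F-\Id)\bar N+\bar N(F-\Id)+(F-\Id)\bar N(F-\Id)
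\]
from \cite{CHL} then gives $\|B_2\|_{HS}\le C(\eps+\eps^2)$, which settles this case.

\textbf{The case $\tau<d$.} Now $\eps<1$ forces $\kappa<d$ and $\tau>1$. Let $m=\lceil n\tau/d\rceil$. Then $m\le n$, and
\begin{equation}\label{scales}
m\le\frac{2n\tau}d,\qquad\frac{\kappa n}\tau\le\eps^2m,\qquad\frac nm\le\frac d\tau\le\eps^2\tau,\qquad(\bar A_\tau)_{ij}\le\frac{4\tau}m .
\end{equation}
Let $I$ index the $m$ largest of the numbers $\delta_i$. Lemma \ref{degrees} gives $\sum_{I}\delta_i^2\le C\eps^2m$. By \eqref{schur} and \eqref{scales},
\begin{equation}\label{deltaN}
\|\diag(\delta)\bar N\|^2\le\frac4m\sum_{i\in I}\delta_i^2+\max_{i\notin I}\delta_i^2\le\frac5m\sum_{i\in I}\delta_i^2\le C\eps^2 .
\end{equation}
Call the vertices of $S=\{i:\delta_i>1/2\}$ exceptional. We have $|S|\wedge m\le4\sum_I\delta_i^2\le C\eps^2m$. If $c_0$ is small enough, it follows that $|S|\le C\eps^2m<m$.

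\textbf{Bounding the regular block.} For $i\notin S$ we have $|f_i-1|\le\delta_i\le1/2$. With $\Pi=\Pi_{S^c}$,
\[
\Pi B_2\Pi=\Pi(F-\Id)\bar NF\Pi+\Pi\bar N(F-\Id)\Pi .
\]
So \eqref{deltaN} and the bound on $B_1$ give $\|\Pi(N-\bar N)\Pi\|\le C\eps$.

\textbf{Bounding the exceptional rows.} On $S$ the factors $f_i$ may be large, so we estimate $N$ and $\bar N$ separately. By \eqref{deltaN}, $\|\Pi_S\bar N\|\le C\eps$. Let $J$ consist of the $m$ vertices with the most $G$-neighbors in $S$. Apply \eqref{disc} with $T=S\cup J$ and $\lambda=1$, and then use \eqref{scales}. For $j\notin J$ we get
\[
e_G(S,\{j\})\le\frac{e_G(S,J)}m\le C\Big(\frac{|S|d}n+\log\frac{en}m\Big)\le C\eps^2\tau .
\]
Since $A\le G$, inequality \eqref{schur} with $K=A_\tau$ yields
\[
\|\Pi_SN\Pi_{J^c}\|^2\le C\eps^2+|S|/n\le C\eps^2 .
\]
The entries of $N-B_1=D_\tau^{-1/2}\bar A_\tau D_\tau^{-1/2}$ lie in $[0,4/m]$. Therefore
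\[
\|\Pi_SN\Pi_J\|\le\|B_1\|+\frac4m\sqrt{|S|m}\le C\eps .
\]
Altogether,
\[
\Phi_\tau(P)\le\|\Pi(N-\bar N)\Pi\|+2\|\Pi_SN\|+2\|\Pi_S\bar N\|\le C\eps.\qedhere
\]
\end{proof}

\section{Matching lower bounds}

\subsection{Shifting the degrees of a small dense set}

The first construction produces the term $\sqrt{(\kappa\wedge d)d}/\tau$ in $\Psi$.

\begin{lemma}\label{lower}
With probability at least $1-Cn^{-r}$, for all integers $1\le q\le d\le n$ and all $\tau>0$, there is a model $P$ with entries at most $d/n$ such that
\[
\Phi_\tau(P)\ge c\min\{1,\sqrt{qd}/\tau\}.
\]
This model has at most $q+2^q$ blocks and rank at most $2q$. If $q=1$, it has rank one.
\end{lemma}

\begin{proof}
Let $s=\lceil\tau\rceil\wedge d$ and $\sigma=s\wedge\sqrt{qd}$. The construction depends only on $U$ and the integers $q,d,s$. We will see that it fails with probability at most $Ce^{-c\sqrt n}$, which allows a union bound over these integers. Put
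\[
p=\frac dn,\qquad p'=\frac s{2n},\qquad m=1+\Big\lceil\frac{ns}{4d}\Big\rceil,\qquad\bar\alpha=(m-1)p .
\]
Then $m\le3ns/d$ and $s/4\le\bar\alpha\le2s$. Split $[n]$ into $V_1=\{1,\dots,\lfloor n/2\rfloor\}$ and its complement $V_2$. Note that $m\le|V_1|$.

\textbf{Choosing the dense set.} By the Chernoff bound, with probability at least $1-e^{-c\sqrt n}$ the edge density of $G$ on $V_1$ is at least $p(1-n^{-1/4}d^{-1/2})$. Let $I$ be the first densest $m$-subset of $V_1$ in a fixed order, and let $\alpha=e_G(I,I)/m$. By averaging, $I$ is at least as dense as $V_1$. Since $s/\sqrt d\le\sigma$, we obtain
\begin{equation}\label{inside}
\alpha\ge\bar\alpha-2n^{-1/4}\sigma\ge s/8 .
\end{equation}
Partition $I$, by a fixed rule, into $q\wedge m$ groups $I_t$ whose sizes differ by at most one. Let $\mu_t=|I_t|p'$. If $q\ge m$, then $\mu_t\le1$. Otherwise $\mu_t\le2mp'/q\le3s^2/(qd)$. In both cases,
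\begin{equation}\label{mu}
1\wedge\mu_t^{-1/2}\ge\frac\sigma{2s}.
\end{equation}

\textbf{Choosing the outside vertices.} There is an absolute constant $c_1\in(0,1)$ such that every binomial variable $W$ with mean $\mu$ and success probability at most $1/2$ satisfies
\[
\mathbb P\{W\le\mu-c_1(\mu\wedge\sqrt\mu)\}\ge c_1 .
\]
For large $\mu$ this follows from the Berry--Esseen theorem. For bounded $\mu$ it follows from $\mathbb P\{W=0\}\ge4^{-\mu}$.

The groups depend only on the variables $U_{ij}$ inside $V_1$. Conditionally on those variables, the counts
\[
W_{tj}=|\{i\in I_t:U_{ij}<p'\}|,\qquad j\in V_2,
\]
are independent binomial variables with means $\mu_t$. Let $h=\lceil c_1n/4\rceil$. By \eqref{mu} and the Chernoff bound, with probability at least $1-ne^{-cn}$ there is, for each $t$, a set $J_t\subset V_2$ of exactly $h$ vertices such that
\begin{equation}\label{outside}
W_{tj}\le\mu_t\Big(1-\frac{c_1\sigma}{2s}\Big)\qquad(j\in J_t).
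\end{equation}
The sets $J_t$ may overlap.

\textbf{The model.} Let $P$ equal $p$ on $I\times I$, equal $p'$ on each $I_t\times J_t$ and $J_t\times I_t$, and vanish elsewhere. If $q=1$, we instead give $P$ the value $p'^2/p$ on $J_1\times J_1$. In that case $P=p\,yy^\top$ with $y=\one_I+(p'/p)\one_{J_1}$, so $P$ has rank one. For $q\ge2$, there are at most $q$ distinct rows indexed by $I$, and the other rows lie in the span of the vectors $\one_{I_t}$. So the rank is at most $2q$. As blocks we can take the groups $I_t$ and the classes of vertices $j\notin I$ with a given set $\{t:j\in J_t\}$. There are at most $q+2^q$ of them.

\textbf{Bounding the deviation.} Every $i\in I$ has $\bar d_i=\bar\alpha+\bar\beta$, where $\bar\beta=hp'\in[c_1s/8,s]$. The average of $d_i$ over $I$ is $\alpha+\beta$, where by \eqref{outside}
\[
\beta=\frac1m\sum_t\sum_{j\in J_t}W_{tj}\le\bar\beta-c\sigma .
\]
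Let $\psi(x,y)=(x+\tau m/n)/(x+y+\tau)$. The $I\times I$ block of $\bar N$ is symmetric and nonnegative, and all its row sums equal $\psi(\bar\alpha,\bar\beta)$. This is therefore its norm. The Rayleigh quotient of $N$ at $D_\tau^{1/2}\one_I$ equals $\psi(\alpha,\beta)$. Hence
\[
\Phi_\tau(P)\ge\psi(\alpha,\beta)-\psi(\bar\alpha,\bar\beta).
\]

If $\tau\le d$, then $s\ge\tau$. If $\tau>d$, then $m\ge n/4$. In both cases $\bar\alpha+\tau m/n\ge c(s+\tau)$, and so
\[
\psi(\bar\alpha,\beta)-\psi(\bar\alpha,\bar\beta)\ge\frac{(\bar\alpha+\tau m/n)(\bar\beta-\beta)}{(\bar\alpha+\bar\beta+\tau)^2}\ge\frac{c\sigma}{s+\tau}.
\]
Since $0\le\partial_x\psi\le1/(x+\tau)$, inequality \eqref{inside} gives
\[
\psi(\alpha,\beta)\ge\psi(\bar\alpha,\beta)-\frac{Cn^{-1/4}\sigma}{s+\tau}.
\]
Thus $\Phi_\tau(P)\ge c\sigma/(s+\tau)$ for large $n$. If $\tau\le1$, then $s=\sigma=1$. If $1<\tau\le d$, then $\tau\le s\le2\tau$. If $\tau>d$, then $s<\tau$ and $\sigma=\sqrt{qd}$. In each case $\sigma/(s+\tau)\ge\frac13\min\{1,\sqrt{qd}/\tau\}$.
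\end{proof}

\subsection{Vertices of large degree and proof of the main result}

The second construction is deterministic.

\begin{lemma}\label{hub}
Let $d\ge1$ and $\tau\wedge\Delta_d>16d$. Then some $P\in\mathcal R_1(d)\cap\mathcal B_2(d)$ satisfies $\Phi_\tau(P)\ge c\sqrt{\tau\wedge\Delta_d}/\tau$.
\end{lemma}

\begin{proof}
Since $\Delta_d\le n$, we have $p=d/n<1/16$. Let $\ell=\lfloor(\tau\wedge\Delta_d)/2\rfloor$. Let $T$ consist of a vertex $i$ of maximum degree in $G$ and $\ell$ of its neighbors, and take $P=p\one_T\one_T^\top$. All degrees of $A(P)$ are at most $\ell$. For $j\in T\setminus\{i\}$,
\[
N_{ij}-\bar N_{ij}\ge\frac{1+\tau/n}{\ell+\tau}-\frac{p+\tau/n}\tau=\frac{1-\ell/n}{\ell+\tau}-\frac p\tau\ge\frac1{3\tau}-\frac1{16\tau}\ge\frac1{4\tau}.
\]
So row $i$ of $N-\bar N$ has Euclidean norm at least $\sqrt\ell/(4\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
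For the upper bounds, combine Lemma \ref{complexity} with Theorem \ref{upper}, applied with $r+1$ in place of $r$, and take a union bound over $k$. Here we use $\max_id_i\le\Delta_d$ and $\Phi_\tau\le2$.

For the lower bounds, apply Lemma \ref{lower} with $\lfloor d\rfloor$ in place of $d$. For $\mathcal R_k$, put $\kappa=k$ and $q=\lfloor d\rfloor\wedge\max\{1,\lfloor k/2\rfloor\}$. For $\mathcal B_k$, put $\kappa=\log k$ and let $q$ be the largest integer with $q\le d$ and $q+2^q\le k$. In both cases the model of Lemma \ref{lower} belongs to the family, and $q\ge c(\kappa\wedge d)$. So the supremum is at least
\[
c\min\big\{1,\sqrt{(\kappa\wedge d)d}/\tau\big\}.
\]
If $\tau\wedge\Delta_d\le16d$, this is already at least $c\Psi(\kappa,d,\tau)$. Otherwise Lemma \ref{hub} supplies the remaining term of $\Psi$.
\end{proof}

\end{document}
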